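\documentclass[12pt]{amsart}

\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{natbib}
\renewcommand{\cite}{\citet}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[Minimizing Occupation Time under General Mortality]{Minimizing Occupation Time for Every Lifetime Distribution with Finite Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

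\begin{document}

\begin{abstract}
We solve the problem of investing so as to minimize the expected time spent in debt, for every lifetime that has finite mean and is independent of the market. Bayraktar and Young solved it for an exponential lifetime. As in their model, consumption is constant, the market is Black-Scholes with a positive interest rate, and wealth is frozen at a cutoff $-L$. We also allow any non-increasing, right-continuous running penalty that vanishes once interest covers consumption. The value function is obtained by a Legendre transform from the unique solution of a parabolic free-boundary problem. An optimal strategy exists, and until wealth reaches the cutoff or a safe level it is unique and has feedback form. For occupation time itself, the solution is explicit in terms of two curves, which are characterized by two integral equations.
\end{abstract}

\maketitle

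\section{Introduction}

We determine how an individual should invest if she wants to spend as little of her life as possible with negative wealth, whatever her mortality law, provided her life expectancy is finite. This problem of controlling the \emph{occupation time} was posed by \cite{BY}. They take an exponential lifetime and end the game when wealth falls to a cutoff $-L$. Their main theorem identifies the minimum with the Legendre transform of the solution of a free-boundary problem for an ordinary differential equation. In their last section, they write down the equations that they expect for other mortality laws and for penalties that depend on the size of the debt, and they leave the analysis open.

The later work on this lifetime criterion that we know of keeps the hazard rate constant. The closest paper is \cite{CY}, which studies a general non-increasing penalty. There, the boundary-value problem is solved for a step penalty, and for a general penalty a solution is assumed to exist. That paper also allows wealth-dependent consumption and an additional charge for ruin, which we do not consider. \cite{ABY} minimize the lifetime spent in drawdown, and \cite{LY} minimize the probability of exponential Parisian ruin. \cite{SW} treat time in drawdown relative to a benchmark, over an exponential horizon and in the long run. For non-exponential horizons, \cite{FGG} use duality to prove regularity when the running utility of wealth is concave, and \cite{DNS} give optimality conditions for a continuous non-concave utility when the horizon takes finitely many values. \cite{MY} study the probability of lifetime ruin numerically under an age-dependent hazard rate.

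A retiree's hazard rate rises steeply with age, so advice based on a constant rate needs justification. We assume only that the lifetime has finite mean and is independent of the market, and the first assumption is necessary for the value to be finite. Gompertz laws, life tables with a limiting age, and fixed horizons are all covered, as are Erlang and phase-type laws with unobserved phases. The penalty may be any non-increasing, right-continuous function that vanishes once interest covers consumption. In this generality, Theorem \ref{thm:dual} extends the duality theorem of \cite{BY} and shows that the value function is continuously differentiable in wealth. It also shows that an optimal feedback strategy exists and is unique until wealth reaches $-L$ or a safe level. For occupation time, Corollary \ref{cor:dual} reduces the problem to two integral equations. We deduce that if the hazard rate increases with age, then at positive wealth the optimal risky holding never exceeds the one prescribed by the constant-hazard formula at the current hazard rate.

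Our starting point is that wealth, as a function of the dual variable, solves a viscous conservation law. We use an $L^1$ estimate of the type introduced by \cite{Kruzkov} to exclude kinks in the value function. The optimal feedback may be discontinuous, so the optimal wealth process requires a separate construction. For it, we borrow from \cite{Nakao} the idea of passing to a coordinate in which two solutions differ by a process of finite variation, and from \cite{YW} a logarithmic cutoff.

The paper is organized as follows. Section \ref{sec:model} describes the model, and Section \ref{sec:verf} gives a verification theorem. In Section \ref{sec:FBP}, we solve the free-boundary problem and recover the value function and the optimal strategy from it. Section \ref{sec:prop} studies their dependence on mortality, on wealth, and on $L$. The Appendix contains the proof that there are no kinks.

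\section{Minimizing Expected Occupation Time}\label{sec:occ}

We treat occupation time and more general penalties together. After formulating the problem, we bound its value from below by smooth solutions of regularized equations. We then construct those solutions and show that their limit is attained.

\subsection{Financial model}\label{sec:model}

Let $\tau_d>0$ be the time of death, with survival function $S(t)=\P(\tau_d>t)$, and let $T=\sup\{t:S(t)>0\}\in(0,\infty]$. We assume throughout that $\E(\tau_d)<\infty$.

Net consumption is at a constant rate $c>0$, and the riskless rate is $r>0$. The risky asset follows a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$ that is independent of $\tau_d$. For the problem that starts at time $t$, let $\{\F_s\}_{s\ge t}$ be the augmented filtration generated by $B_s-B_t$. The amount $\pi$ held in the risky asset is \emph{admissible} if it is progressively measurable and $\int_t^{s}\pi_q^2\,dq<\infty$ almost surely for all $s$. Wealth follows
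\[
dW_s=(rW_s+(\mu-r)\pi_s-c)\,ds+\sigma\pi_s\,dB_s,\qquad W_t=w.
\]

Fix $L>0$, and let $\tau_L=\inf\{s\ge t:W_s\le-L\}$. The penalty $f:[-L,\infty)\to[0,\infty)$ is non-increasing and right-continuous, with $f(-L)>0$ and $f(c/r)=0$. For $t<T$ and $w\ge-L$, the value function is
\begin{equation}\label{eq:ML}
M_L(t,w)=\inf_\pi\E\left[\int_t^{\tau_d}f(W_{s\wedge\tau_L})\,ds\;\Big|\;\tau_d>t\right].
\end{equation}
Occupation time corresponds to $f=\one_{\{w<0\}}$. In that case, an individual who reaches $-L$ is charged her remaining life expectancy. If also $S(t)=e^{-\la t}$, then \eqref{eq:ML} is the value function of \cite{BY}, apart from the additive term that records past occupation.

It is convenient to work with the shortfall $X_s=c/r-W_{s\wedge\tau_L}$ and the control $\alpha=\sigma\pi$. Set
\[
\theta=\frac{\mu-r}{\sigma},\quad \delta=\frac{\theta^2}{2},\quad K=\frac cr+L,\quad g(x)=f\Big(\frac cr-x\Big),\quad G(t)=g(K)\int_t^\infty S(s)\,ds .
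\]
Then $g$ is non-decreasing and left-continuous, and $g(0)=0$. Let
\[
H_s=\exp\big(-(r+\delta)(s-t)-\theta(B_s-B_t)\big).
\]
Let $\Q$ be the measure with density $e^{r(s-t)}H_s$ on $\F_s$, so that $B^\Q_s=B_s+\theta s$ has Brownian increments under $\Q$. We use $\Q$ only on bounded time intervals, where convergence in probability is the same under $\P$ and $\Q$. Until it is absorbed at $K$, the shortfall satisfies
\begin{equation}\label{eq:X}
dX_s=rX_s\,ds-\alpha_s\,dB^\Q_s,\qquad X_t=x=c/r-w.
\end{equation}
By independence,
\[
S(t)M_L(t,w)=\inf_\alpha J(\alpha),\qquad J(\alpha)=\E\int_t^\infty S(s)g(X_s)\,ds.
\]

Let $x_g=\max\{x:g(x)=0\}\in[0,K)$, and define
\[
x_*(t)=x_ge^{-r(T-t)},\qquad w_*(t)=c/r-x_*(t),
\]
with $x_*=0$ if $T=\infty$. We call $w_*$ the \emph{safe level}, because $\pi=0$ has zero cost when $w\ge w_*(t)$. It remains to solve the problem on
\[
\OO=\{(t,x):0\le t<T,\ x_*(t)<x<K\}.
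\]

\begin{remark}
If $w<c/r$, every strategy reaches $-L$ with positive probability. Otherwise, $e^{-rs}X_s$ would be a $\Q$-submartingale that starts at a positive value and is bounded above by $Ke^{-rs}$. Hence, if $\E(\tau_d)$ were infinite, so would be $M_L(t,w)$.
\end{remark}

\subsection{Verification theorem}\label{sec:verf}

We replace absorption at $K$ by a drift that vanishes there, and we smooth $g$ and $S$. For all large $n$, choose smooth functions $b_n,g_n$ on $[0,K]$ and $S_n$ on $[0,\infty)$ as follows.
\begin{itemize}
\item $b_n(x)=rx$ on $[0,K-1/n]$, $b_n(x)\ge3\delta(K-x)$ on $[K-1/n,K]$, $b_n(K)=0$, and $b_n'\le r$.
\item $g_n\le g$ is non-decreasing, vanishes on $[0,1/n]$, is constant on $[K-1/n,K]$, and converges to $g$ at every point.
\item $S_n\le S$ is non-increasing, vanishes on $[n,\infty)$, and converges to $S$ at every point.
\end{itemize}
One-sided mollification provides $g_n$ and $S_n$, because $g$ is left-continuous and $S$ is right-continuous. Let $\D$ be the countable set consisting of $K$ and the discontinuities of $g$. If $x_n\to x$, then
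\begin{equation}\label{eq:gn}
\liminf_n g_n(x_n)\ge g(x),\qquad\text{and}\qquad g_n(x_n)\to g(x)\ \text{ if }x\notin\D .
\end{equation}

\begin{thm}\label{thm:verf}
Suppose that continuous functions $V_n$ on $[0,\infty)\times[0,K]$ converge pointwise to $V$ and satisfy the following conditions:
\begin{enumerate}
\item[(i)] for $0<x<K$, $V_n$ is $C^{1,2}$, $v_n:=\partial_xV_n>0$, and $\partial_xv_n>0$;
\item[(ii)] $V_n(t,0)=0$ and $V_n(t,K)\le G(t)+1/n$;
\item[(iii)] for $0<x<K$, $\partial_tV_n+b_nv_n-\delta v_n^2/\partial_xv_n+S_ng_n=0$.
\end{enumerate}
Set $\alpha_n=\theta v_n/\partial_xv_n$. Let $\alpha$ be admissible, let $X_t=x\in(0,K)$, and let $\tau$ be the exit time of $X$ from $(0,K)$. Then
\[
R_s=V(s\wedge\tau,X_{s\wedge\tau})+\int_t^{s\wedge\tau}S(q)g(X_q)\,dq
\]
is a submartingale, and
\begin{equation}\label{eq:verf}
V_n(t,x)+\frac12\,\E\int_t^\tau\big(\alpha_s-\alpha_n(s,X_s)\big)^2\,\partial_xv_n(s,X_s)\,ds\le J(\alpha)+\frac1n .
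\end{equation}
In particular, $V(t,x)\le J(\alpha)$. If equality holds, then $R$ is a martingale.
\end{thm}

\begin{proof}
Since $b_n(x)\le rx$ and $S_ng_n\le Sg$, condition (iii) gives, for every real $\alpha$,
\[
\partial_tV_n+(rx-\theta\alpha)v_n+\tfrac12\alpha^2\partial_xv_n+Sg\ge\tfrac12(\alpha-\alpha_n)^2\partial_xv_n .
\]
Define $R^n$ like $R$, with $V_n$ in place of $V$. Apply It\^o's formula until $X$ leaves $(1/j,K-1/j)$ or $\int\alpha^2\,ds$ reaches $j$, and let $j\to\infty$. Because $V_n$ is bounded and continuous, $R^n$ is a submartingale. Moreover, $\E R^n_s$ is at least the left-hand side of \eqref{eq:verf} with $s\wedge\tau$ in place of $\tau$.

If $X_\tau=K$, the cost incurred after $\tau$ is $G(\tau)$. Thus, (ii) gives $\E R^n_s\le J(\alpha)+G(s)+1/n$. Letting $s\to\infty$ proves \eqref{eq:verf} and shows that $\E R_s^n\le J(\alpha)+1/n$ for every $s$. By bounded convergence, $R$ is a submartingale with $V(t,x)\le\E R_s\le J(\alpha)$, which proves the remaining claims.
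\end{proof}

\subsection{A related free-boundary problem}\label{sec:FBP}

Consider the following free-boundary problem (FBP) for $0\le t<T$:
\begin{equation}\label{FBP}
\begin{cases}
\hat m_t+\delta y^2\hat m_{yy}-ry\hat m_y+cy+S(t)f(\hat m_y)=0\ \text{ and }\ \hat m_y>-L, & 0<y<y_L(t),\\
\hat m(t,y)=G(t)-Ly, & y\ge y_L(t),\\
\hat m(t,0)=0.
\end{cases}
\end{equation}
A \emph{solution} consists of a function $y_L:[0,T)\to(0,\infty)$ and a continuous function $\hat m$ on $[0,T)\times[0,\infty)$. For $y>0$, we require that $\hat m_y$ be continuous and that the weak derivatives $\hat m_t$ and $\hat m_{yy}$ be locally in $L^p$ for every $p<\infty$. The differential equation is to hold almost everywhere. It\^o's formula applies to such functions of $(s,yH_s)$, stopped on leaving a compact set, since the diffusion is non-degenerate there \citep[Theorem 2.10.1]{Krylov}.

In terms of $U=cy/r-\hat m$, the differential equation reads
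\begin{equation}\label{eq:U}
U_t+\delta y^2U_{yy}=ryU_y+S(t)g(U_y)\qquad\text{where }U_y<K,
\end{equation}
and $U=Ky-G(t)$ elsewhere.

\subsubsection{Solving the FBP \eqref{FBP}}

Regularizing \eqref{eq:U} and differentiating in $y$ leads to the conservation law
\begin{equation}\label{eq:CL}
\partial_tu_n=\partial_y\big(yb_n(u_n)+S_n(t)g_n(u_n)-\delta y^2\partial_yu_n\big).
\end{equation}

\begin{lemma}\label{lem:smooth}
Equation \eqref{eq:CL} has a smooth solution $u_n:[0,\infty)\times(0,\infty)\to(0,K)$, whose derivatives with respect to $(t,\log y)$ are bounded, with the following properties:
\begin{enumerate}
\item[(a)] $\partial_yu_n>0$, $\partial_tu_n\ge0$, and $u_n(t,y)\to0$ as $y\to0$, uniformly in $t$;
\item[(b)] $U_n(t,y)=\int_0^yu_n(t,y')\,dy'$ satisfies
\begin{equation}\label{eq:hn}
h_n:=\partial_tU_n=yb_n(u_n)+S_ng_n(u_n)-\delta y^2\partial_yu_n\in[0,S_ng_n(K)];
\end{equation}
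\item[(c)] $G_n(t):=\int_0^\infty(K-u_n(t,y))\,dy$ is at most $G(t)+1/n$ and converges to $G(t)$;
\item[(d)] for some $\bar y$ independent of $n$ and $t$, $K-u_n\le n^{-1}(\bar y/y)^3$ when $y\ge\bar y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_n$ solve $\delta y\phi_n'=b_n(\phi_n)$ and increase from $0$ to $K$. Then $K-\phi_n=O(y^{-3})$, and after rescaling $y$ we may assume that $\int(K-\phi_n)\,dy\le1/n$. Set $u_n=\phi_n$ for $t\ge n$. In the variable $z=\log y$, and with the index of $u_n$ omitted, \eqref{eq:CL} is
\begin{equation}\label{eq:z}
u_t+\delta u_{zz}+\big(\delta-b_n'(u)-S_ne^{-z}g_n'(u)\big)u_z-b_n(u)=0 .
\end{equation}
Extend $b_n$ and $g_n$ smoothly to $\R$. On the half-line where $\phi_n(e^z)\le1/n$, modify $e^{-z}$ so that it stays smooth and positive and is constant near $-\infty$. The coefficients and the data at $t=n$ are now bounded, together with all their derivatives. Such a semilinear Cauchy problem has a solution on $[0,n]\times\R$ with the same property; see \citet[Theorem V.8.1]{LSU}.

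Zero is a solution and $\phi_n$ is a supersolution, so $0\le u\le\phi_n$. Hence, $g_n'(u)=0$ wherever $e^{-z}$ was modified, and $u$ solves \eqref{eq:z}. Both $u_z$ and $K-u$ solve homogeneous linear equations with bounded coefficients. The maximum principle gives $u_z>0$ and $K-u\le C_ne^{-3z}$. The function $u_t$ solves a linear equation with zero terminal data and source $-S_n'e^{-z}g_n'(u)u_z\ge0$, so $u_t\ge0$. This proves (a).

Integrating \eqref{eq:CL} from $0$ gives the identity in \eqref{eq:hn}. The function $h_n$ is non-decreasing in $y$ and vanishes at $0$. It follows that $y^2\partial_yu_n$ has a limit as $y\to\infty$, which must be $0$ because $K-u_n=O(y^{-3})$. Thus, $h_n(t,\infty)=S_ng_n(K)$. This proves (b). It also gives $G_n(t)=\int(K-\phi_n)\,dy+g_n(K)\int_t^\infty S_n\,ds$, and hence (c).

By (b),
\begin{equation}\label{eq:slope}
yb_n(u_n)-S_n\big(g_n(K)-g_n(u_n)\big)\le\delta y^2\partial_yu_n\le rKy+g(K).
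\end{equation}
By (c), $y(K-u_n)\le G(0)+1$. Hence, beyond some $y_1$ independent of $n$ and $t$, we have $u_n\ge K/2$, and $\delta y\partial_yu_n\ge rK/4$ as long as $u_n\le K-1/n$. So $u_n\ge K-1/n$ at $\bar y=y_1e^{2\delta/r}$. From there on, \eqref{eq:slope} gives $y\partial_yu_n\ge3(K-u_n)$, which proves (d).
\end{proof}

By \eqref{eq:slope}, the $u_n$ are locally Lipschitz in $y$, uniformly in $n$. Together with $|\partial_tU_n|\le g(K)$, this makes them locally $\frac12$-H\"older in $t$, uniformly in $n$. We pass once and for all to a subsequence along which $u_n\to u$ locally uniformly. By (d), the convergence also holds in $L^1(dy)$, locally uniformly in $t$. The limit is non-decreasing in both variables, equals $K$ for $y\ge\bar y$, and satisfies
\begin{equation}\label{eq:mass}
y\big(K-u(t,y)\big)\le\int_0^\infty\big(K-u(t,y')\big)\,dy'=G(t).
\end{equation}
From now on, $U(t,y)=\int_0^yu(t,y')\,dy'$. Its weak derivatives $U_t$ and $U_{yy}$ are locally bounded. By \eqref{eq:gn} and \eqref{eq:hn}, equation \eqref{eq:U} holds almost everywhere on $\{u\notin\D\}$. By \eqref{eq:gn} and \eqref{eq:slope}, for every $t$,
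\begin{equation}\label{eq:lower}
\delta y^2u_y\ge ryu-S(t)\big(g(K)-g(u)\big)\qquad\text{for almost all $y$ with }u(t,y)<K .
\end{equation}
Because $g(K-)=g(K)$, for each $a>0$ there is $\eps_a>0$ such that, for every $t$,
\begin{equation}\label{eq:steep}
\delta yu_y\ge rK/2\qquad\text{for almost all $y\ge a$ with }K-\eps_a<u(t,y)<K .
\end{equation}

\begin{lemma}\label{lem:L1}
For $i=1,2$, let $\eta_i\ge0$ and $\kappa_i>0$, and set $u^i(t,y)=u(t+\eta_i,\kappa_iy)$ and $S^i(t)=S(t+\eta_i)/\kappa_i$. Then, for $t\le t'$,
\[
\int_0^\infty(u^1-u^2)^+(t,y)\,dy\le\int_0^\infty(u^1-u^2)^+(t',y)\,dy+g(K)\int_t^{t'}(S^2-S^1)^+\,ds .
\]
\end{lemma}

\begin{proof}
It suffices to prove this for $u_n$ and $S_n$. Then $u^i$ solves \eqref{eq:CL} with weight $S^i$, and $\psi=u^1-u^2$ satisfies
\[
-\psi_t=\partial_y(\delta y^2\psi_y-\beta\psi)+(S^2-S^1)\,\partial_yg_n(u^2)
\]
for a smooth function $\beta$. Since $g_n(u^i)=0$ for small $y$, we have $|\beta|\le C_ny$. Multiplying by smooth approximations of $\one_{\{\psi>0\}}$ gives, in the sense of distributions,
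\[
-\partial_t\psi^+\le\partial_y(\delta y^2\partial_y\psi^+-\beta\psi^+)+(S^2-S^1)^+\,\partial_yg_n(u^2).
\]
Test this against $\zeta(j^{-1}\log y)$, in which $\zeta$ is a smooth cutoff equal to $1$ near $0$, and let $j\to\infty$. The first term on the right contributes $O(1/j)$, because $\psi$ is integrable. For the second, note that $\partial_yg_n(u^2)\ge0$ has integral at most $g(K)$.
\end{proof}

\begin{lemma}\label{lem:strict}
The weak derivative $u_t$ is an integrable function on $[0,\infty)\times(0,\infty)$. For every $t<T$, the function $u(t,\cdot)$ is strictly increasing on the set where $0<u(t,\cdot)<K$.
\end{lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{proposition}\label{prop:FBP}
The FBP \eqref{FBP} has exactly one solution, namely $\hat m=cy/r-U$ and $y_L(t)=\min\{y:u(t,y)=K\}$. The function $\hat m$ is concave in $y$, and $y_L$ is continuous and non-increasing.
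\end{proposition}

\begin{proof}
By \eqref{eq:mass}, $y_L(t)>0$ for $t<T$, and $U=Ky-G$ for $y\ge y_L$. By Lemma \ref{lem:strict}, the set where $u\in\D\cap(0,K)$ is null. On $\{u=0\}$ we have $U=0$, so all terms of \eqref{eq:U} vanish almost everywhere there. Thus, $\hat m$ is a solution. Monotonicity of $u$ shows that $\hat m$ is concave and that $y_L$ is non-increasing. The function $y_L$ is lower semicontinuous because $u$ is continuous. It is upper semicontinuous because, for $s$ near $t$, \eqref{eq:steep} gives
\[
\log\frac{y_L(s)}{y_L(t)}\le\frac{2\delta}{rK}\big(K-u(s,y_L(t))\big).
\]

Now let $U^1$ and $U^2$ correspond to two solutions. Since $U^i_y\le K$, the boundary conditions give $Ky-G\le U^i\le Ky$. For $\eps>0$, the function $D=U^1-U^2-\eps y$ vanishes at $y=0$ and is at most $G(t)-\eps y$. Suppose that its supremum is positive. Since $G(T-)=0$, it is attained at a point with $t<T$ and $y>0$, where $U^1_y=U^2_y+\eps$. Also $U^1_y<K$ there, for otherwise $U^1=Ky-G\le U^2$. So both functions satisfy \eqref{eq:U} near this point. Since $g$ is non-decreasing,
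\[
D_t+\delta y^2D_{yy}-ryD_y=r\eps y+S\big(g(U^1_y)-g(U^2_y)\big)\ge r\eps y>0
\]
almost everywhere nearby. It\^o's formula for $D(s,yH_s)$ now contradicts maximality. Hence, $U^1\le U^2$, and uniqueness follows by symmetry.
\end{proof}

By Lemma \ref{lem:strict}, $h(t,y)=\int_0^yu_t(t,y')\,dy'$ is a version of $U_t$ that is continuous and non-decreasing in $y$ for almost every $t$. Since $g$ is left-continuous, \eqref{eq:U} shows that, for almost every $t$, the left derivative of $u(t,\cdot)$ exists and satisfies
\begin{equation}\label{eq:h}
\delta y^2u_y(t,y-)=ryu+S(t)g(u)-h(t,y)\qquad\text{for all }0<y<y_L(t).
\end{equation}

\subsubsection{Relation between the FBP \eqref{FBP} and the minimum occupation time}

For $0\le x\le K$, define
\[
V_n(t,x)=\sup_{y\ge0}\big(xy-U_n(t,y)\big)=\int_0^\infty\big(x-u_n(t,y)\big)^+dy,
\]
and define $V$ from $U$ in the same way. Then $V_n\to V$ locally uniformly on $[0,\infty)\times[0,K]$, and
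\begin{equation}\label{eq:Leg}
m(t,w):=\max_{y\ge0}\big(\hat m(t,y)-wy\big)=V(t,c/r-w).
\end{equation}
The derivative $v_n(t,\cdot)$ is the inverse of $u_n(t,\cdot)$, and $\partial_tV_n=-h_n(t,v_n)$. By Lemma \ref{lem:smooth}, the hypotheses of Theorem \ref{thm:verf} hold, and $\alpha_n=\theta y\partial_yu_n$ at $y=v_n$.

To show that $V$ is attained, we use the optimal processes of the regularized problems. Given $t$ and $x\in(0,K)$, let $X^n_s=u_n(s,Y^n_s)$, in which $Y^n_t=v_n(t,x)$ and
\begin{equation}\label{eq:Yn}
d\log Y^n_s=-\big(\delta+b_n'(X^n_s)+S_n(s)g_n'(X^n_s)/Y^n_s\big)\,ds-\theta\,dB_s .
\end{equation}
The drift is bounded and Lipschitz in $\log Y^n$, so there is a unique strong solution. It\^o's formula and \eqref{eq:z} give
\begin{equation}\label{eq:Xn}
dX^n_s=b_n(X^n_s)\,ds-\alpha^n_s\,dB^\Q_s,\qquad\alpha^n_s=\alpha_n(s,X^n_s).
\end{equation}
Thus, $X^n$ is a $\Q$-submartingale with values in $(0,K)$. By condition (iii) of Theorem \ref{thm:verf}, $V_n(s,X^n_s)+\int_t^sS_n(q)g_n(X^n_q)\,dq$ is a bounded $\P$-martingale. In particular,
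\begin{equation}\label{eq:costn}
\E\int_t^\infty S_n(s)g_n(X^n_s)\,ds\le V_n(t,x).
\end{equation}

\begin{lemma}\label{lem:safe}
Let $t<T'<T$.
\begin{enumerate}
\item[(a)] $V(t,x)=0$ if and only if $x\le x_*(t)$. Equivalently, $u(t,0+)=x_*(t)$.
\item[(b)] If $X^n$ starts from $(t_n,x_n)$, with $t_n\le T'$ and $x_n-x_*(t_n)\to0$, then $\EQ|X^n_{T'}-x_*(T')|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x\le x_*(t)$, then $V(t,x)\le J(0)=0$. Conversely, suppose that $V(t,x)=0$ with $0<x<K$. By \eqref{eq:costn}, $(X^n-x_g)^+\to0$ in measure on $[t,T']\times\Omega$. Since $x_g<K$, also $b_n(X^n)-rX^n\to0$ in measure, so $\EQ X^n_s\to xe^{r(s-t)}$. Hence, $xe^{r(s-t)}\le x_g$ for almost all $s\le T'$. Now let $T'\uparrow T$.

(b) The non-negative supermartingales $V_n(s,X^n_s)$ have initial values that tend to $0$, so their suprema tend to $0$ in probability. By (a) and the uniform convergence of $V_n$, the same is true of $\sup_{t_n\le s\le T'}(X^n_s-x_*(s))^+$. Thus, $b_n(X^n)=rX^n$ on $[t_n,T']$ with probability tending to $1$. Since $x_*'=rx_*$, it follows that $\EQ[X^n_{T'}-x_*(T')]\to0$. The positive part tends to $0$ in $L^1(\Q)$, and therefore so does the negative part.
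\end{proof}

The next lemma gives both the convergence of $X^n$ and the uniqueness of the optimal strategy.

\begin{lemma}\label{lem:pair}
Fix $t<T'<T$ and $0<a<a'$, and let $\rho\le T'$ be a stopping time. For $i=1,2$, let $X^i$ and $Y^i$ be continuous adapted processes with $X^1_t=X^2_t$. Suppose that, up to time $\rho$,
\begin{enumerate}
\item[(i)] $e^{-rs}X^i_s$ is a bounded $\Q$-martingale;
\item[(ii)] $a\le Y^i\le a'$, and $Y^i/H$ is non-increasing;
\item[(iii)] $|X^i_s-u(s,Y^i_s)|\le\eta$.
\end{enumerate}
Then, for every $\eps>0$, $\EQ|X^1_\rho-X^2_\rho|\le C\eps+C_\eps\eta$. The constants do not depend on $\rho$, $\eta$, or the processes, and $C$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
Let $\Delta=X^1-X^2$ and $Z=\log(Y^1/H)-\log(Y^2/H)$. By (ii), the total variation of $Z$ on $[t,\rho]$ is at most $2\log(a'/a)+2|\log H_\rho|$. Its $\Q$-expectation is therefore bounded by a constant $C_1$. On $[a,a']$, the function $u$ is non-decreasing and Lipschitz in $\log y$, with some constant $C_2$. Hence,
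\[
|\Delta|\le C_2|Z|+2\eta,\qquad\text{and}\qquad|\Delta|\le\Delta\operatorname{sgn}Z+4\eta\ \text{ if }Z\ne0 .
\]
Because $\int_{0+}dz/z=\infty$, there is an odd, non-decreasing $C^1$ function $\chi$ with $\chi=1$ on $[\eps,\infty)$ and $|z|\chi'(z)\le\eps$. Considering $|Z|\ge\eps$ and $|Z|<\eps$ separately, we find
\[
|\Delta|\le\Delta\chi(Z)+2C_2\eps+4\eta .
\]
Since $Z$ has finite variation, integration by parts and (i) give
\[
\EQ\big[e^{-r\rho}\Delta_\rho\chi(Z_\rho)\big]=\EQ\int_t^\rho e^{-rs}\Delta_s\chi'(Z_s)\,dZ_s\le C_1\big(C_2\eps+2\eta\sup\chi'\big).
\]
The last two displays prove the claim.
\end{proof}

\begin{thm}\label{thm:dual}
Let $\tau_d$ have any distribution with finite mean, and let the market and the penalty $f$ be as in Section \ref{sec:model}. Let $m$ be the Legendre transform \eqref{eq:Leg} of the unique solution $\hat m$ of \eqref{FBP}, and let $0\le t<T$.
\begin{enumerate}
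\item[(i)] For $-L\le w\le c/r$,
\[
M_L(t,w)=m(t,w)/S(t).
\]
This function is convex in $w$ and is positive exactly when $w<w_*(t)$. The derivative $m_w$ exists and is continuous on $[0,T)\times(-L,c/r)$.
\item[(ii)] For $-L<w<w_*(t)$, there is an optimal admissible strategy. Before time $T$, and until wealth reaches $-L$ or $w_*$, it is unique up to $ds\times d\P$-null sets. On that interval it equals $\pi^*(s,W^*_s)$, in which $W^*$ is the resulting wealth and
\begin{equation}\label{eq:pi}
\pi^*(s,w)=-\frac{\mu-r}{\sigma^2}\,y\,\hat m_{yy}(s,y-),\qquad y=-m_w(s,w).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: differentiability.} For $s<T$ and $0<x<K$, Lemma \ref{lem:strict} shows that $xy-U(s,y)$ has a unique maximizer $v(s,x)\ge0$. Hence, $V_x=v$. When convex functions converge to a differentiable function, their derivatives converge locally uniformly. Therefore, $v$ is jointly continuous and $v_n\to v$ locally uniformly on $[0,T)\times(0,K)$. By Lemma \ref{lem:safe}(a), $v>0$ and $u(s,v(s,x))=x$ on $\OO$. Outside $\OO$, the identity in (i) follows from that lemma and from $V(t,K)=G(t)$. So fix $(t,x)\in\OO$.

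\emph{Step 2: $X^n_{T'}$ is Cauchy in $L^1(\Q)$ for each $T'\in(t,T)$.} Let $0<a<\min\{v(t,x),K-x\}$. For large $n$ and $k$, let $\Delta=X^n-X^k$ and
\[
\rho=\inf\{s:X^n_s\vee X^k_s\ge K-a\ \text{ or }\ Y^n_s\wedge Y^k_s\le a\}\wedge T'.
\]
Up to time $\rho$, we have $b_n(X^n)=rX^n$ and $b_n'(X^n)=r$. By \eqref{eq:Yn}, $Y^n/H$ is non-increasing there, and by Lemma \ref{lem:smooth}(c), $Y^n\le(G(0)+1)/a$. The same holds for $k$. Lemma \ref{lem:pair} therefore gives $\EQ|\Delta_\rho|\to0$ as $n,k\to\infty$.

If $\rho<T'$, there are two cases. On the event $X^n_\rho\vee X^k_\rho=K-a$, the submartingale property gives
\[
\EQ\big[|\Delta_{T'}|\;\big|\;\F_\rho\big]\le(K-X^n_\rho)+(K-X^k_\rho)=2a+|\Delta_\rho| .
\]
On the event $Y^n_\rho\wedge Y^k_\rho=a$, both $X^n_\rho$ and $X^k_\rho$ lie within
\[
\sup_{s\le T'}\big(u(s,a)-x_*(s)\big)+|\Delta_\rho|+o(1)
\]
of $x_*(\rho)$. The supremum tends to $0$ as $a\downarrow0$, by Lemma \ref{lem:safe}(a) and Dini's theorem. By the strong Markov property and Lemma \ref{lem:safe}(b), the contribution of this event to $\EQ|\Delta_{T'}|$ tends to $0$ when first $n,k\to\infty$ and then $a\downarrow0$. This proves the claim.

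\emph{Step 3: existence.} By \eqref{eq:Xn} and It\^o's formula,
\[
\EQ\int_t^{T'}(\alpha^n_s-\alpha^k_s)^2ds\le\EQ\Delta_{T'}^2+2rK\,\EQ\int_t^{T'}|\Delta_s|\,ds\to0,
\qquad\EQ\int_t^{T'}(\alpha_s^n)^2ds\le K^2 .
\]
So $\alpha^n$ converges in $L^2(ds\times d\Q)$, on every $[t,T']$, to a progressively measurable process $\alpha$. If $T<\infty$, set $\alpha=0$ from $T$ on. The second bound shows that $\alpha$ is admissible.

The stochastic integrals in \eqref{eq:Xn} converge uniformly on $[t,T']$ in probability. The drift integrals converge at each time and are uniformly Lipschitz. Hence, $X^n$ converges uniformly in probability to a continuous $\Q$-submartingale $X$ with values in $[0,K]$. This process satisfies \eqref{eq:X} until it reaches $K$. It then stays at $K$, being a submartingale bounded by $K$. Thus, $X$ is the shortfall process of $\alpha$. Fatou's lemma, \eqref{eq:gn}, and \eqref{eq:costn} give $J(\alpha)\le V(t,x)$. By Theorem \ref{thm:verf}, $\alpha$ is optimal and (i) holds.

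\emph{Step 4: feedback form.} Let $\alpha$ be any optimal control, with shortfall $X$. The integral term in \eqref{eq:verf} then tends to $0$. By \eqref{eq:slope}, $\partial_xv_n=1/\partial_yu_n(s,v_n)$ is bounded away from $0$ on compact subsets of $\OO$, uniformly for large $n$. So $\alpha_n(s,X_s)\to\alpha_s$ in measure until $(s,X_s)$ leaves any such subset. For $(s,x')\in\OO$ and large $n$, \eqref{eq:hn} gives
\[
\alpha_n(s,x')=\frac\theta\delta\left(rx'+\frac{S_n(s)g_n(x')-h_n(s,v_n(s,x'))}{v_n(s,x')}\right).
\]
Fix $s$ for which \eqref{eq:h} holds. On the interval where $0<u(s,\cdot)<K$, Lemma \ref{lem:strict} and \eqref{eq:gn} give $g_n(u_n)\to g(u)$ outside a countable set. Comparing \eqref{eq:hn} with \eqref{eq:h}, we see that $h_n(s,\cdot)\to h(s,\cdot)$ there in the sense of distributions. The convergence is locally uniform, because the functions are monotone and the limit is continuous. Since $g_n(x')\to g(x')$ at every point, $\alpha_n(s,x')\to\theta yu_y(s,y-)$ with $y=v(s,x')$, for every $x'$ with $(s,x')\in\OO$. This proves \eqref{eq:pi}.

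\emph{Step 5: uniqueness.} Let $X$ be the shortfall under an optimal control, and set $Y_s=v(s,X_s)$. Let $\rho$ be the exit time of $(s,X_s)$ from a compact subset of $\OO$. We claim that $Y/H$ is non-increasing up to $\rho$.

Take $s_1<s_2$ and $A\in\F_{s_2\wedge\rho}$, and let $N_s=e^{rs}\Q(A\mid\F_s)$. For small $\eps>0$, the process $X-\eps N$ stays in $(0,K)$ up to $\rho$. By martingale representation, it is the shortfall process of an admissible control up to that time. By Theorem \ref{thm:verf}, the process $R$ is a martingale for $X$ and a submartingale for $X-\eps N$. Since $g(X-\eps N)\le g(X)$, it follows that
\[
V(s,X_s)-V(s,X_s-\eps N_s)
\]
is a $\P$-supermartingale up to $\rho$. Dividing by $\eps$ and letting $\eps\downarrow0$, we find that $YN$ is one too. In terms of $\Q$, this gives
\[
\EQ\big[(Y/H)_{s_2\wedge\rho}\one_A\big]\le\EQ\big[(Y/H)_{s_1\wedge\rho}\one_A\big].
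\]
As $A$ is arbitrary, the claim follows.

Thus, any two optimal processes satisfy the hypotheses of Lemma \ref{lem:pair} with $\eta=0$, until either one leaves a compact subset of $\OO$. They therefore coincide until they leave $\OO$, and so do their controls.
\end{proof}

For occupation time, the solution is determined by two curves. They replace the two constants $y_0$ and $y_L$ of \cite{BY}. Let $\Phi$ be the standard normal distribution function. Given continuous, non-increasing functions $0<y_0<y_L$ on $[0,T)$, define
\begin{equation}\label{eq:Psi}
\Psi(t,y)=\int_t^T\Big[S(s)\,\Phi(d_0)-(c+rL)\,y\,e^{-r(s-t)}\,\Phi(d_L)\Big]ds,
\end{equation}
in which
\[
d_0=\frac{\log(y_0(s)/y)+(r+\delta)(s-t)}{\theta\sqrt{s-t}},\qquad
d_L=\frac{\log(y_L(s)/y)+(r-\delta)(s-t)}{\theta\sqrt{s-t}} .
\]

\begin{cor}\label{cor:dual}
Let $f=\one_{\{w<0\}}$. Exactly one pair of continuous, non-increasing functions $0<y_0<y_L$ satisfies
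\begin{equation}\label{eq:int}
\Psi_y(t,y_0(t))=-L,\qquad\Psi(t,y_L(t))=0,\qquad0\le t<T.
\end{equation}
For this pair, and for $-L<w<w_*(t)$,
\[
M_L(t,w)=\frac{G(t)-(L+w)y-\Psi(t,y)}{S(t)},
\]
in which $y$ is the unique solution of $\Psi_y(t,y)=-(L+w)$. If also $w\ne0$, then
\[
\pi^*(t,w)=\frac{\mu-r}{\sigma^2}\,y\,\Psi_{yy}(t,y),
\]
and this function is positive and infinitely differentiable in $(t,w)$.
\end{cor}

\begin{proof}
Formula \eqref{eq:Psi} can be written as
\begin{equation}\label{eq:FK}
\Psi(t,y)=\E\int_t^T\Big[S(s)\one_{\{yH_s\le y_0(s)\}}-rKyH_s\one_{\{yH_s<y_L(s)\}}\Big]ds .
\end{equation}
The source term is bounded, so $\Psi$ has the regularity required in \eqref{FBP}. Also $\Psi(t,0)=G(t)$, and
\begin{equation}\label{eq:PsiPDE}
\Psi_t+\delta y^2\Psi_{yy}-ry\Psi_y=rKy\one_{\{y<y_L\}}-S\one_{\{y\le y_0\}} .
\end{equation}
Below $y_L$ and off $y_0$, the function $\tilde u=K+\Psi_y$ therefore solves
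\begin{equation}\label{eq:lin}
\tilde u_t+\delta\tilde u_{zz}+(\delta-r)\tilde u_z-r\tilde u=0,\qquad z=\log y,
\end{equation}
and is smooth.

For existence, take $y_L$ from Proposition \ref{prop:FBP} and $y_0(t)=v(t,c/r)$. These curves are continuous and non-increasing, and $0<y_0<y_L$ because $(t,c/r)\in\OO$. The function $U-Ky+G$ solves \eqref{eq:PsiPDE} and lies between $0$ and $G(t)$. By It\^o's formula, it equals $\Psi$. This gives \eqref{eq:int}, and Theorem \ref{thm:dual} gives the two formulas. Off the curves and below $y_L$, $u_z\ge0$ solves \eqref{eq:lin}. By the strong maximum principle and Lemma \ref{lem:strict}, it is positive there wherever $u>0$. Smoothness of $\pi^*$ then follows from the implicit function theorem.

For uniqueness, let $(y_0,y_L)$ be any pair as in the statement. By Proposition \ref{prop:FBP}, it suffices to show that $G-Ly-\Psi$ solves \eqref{FBP}. The strong Markov property in \eqref{eq:FK}, together with \eqref{eq:int}, gives $\Psi=0$ for $y\ge y_L$. Thus, $\tilde u=K$ on $y_L$ and $\tilde u=c/r$ on $y_0$. It remains to prove that
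\begin{equation}\label{eq:order}
\tilde u\le c/r\ \text{ for }y<y_0,\qquad c/r<\tilde u<K\ \text{ for }y_0<y<y_L .
\end{equation}

Differentiating \eqref{eq:Psi} gives $\Psi_y\le C\min\{1,\sqrt{T-t}\}$. If $T<\infty$, it also gives $\Psi_y\ge-C(1+1/y)\sqrt{T-t}$, so \eqref{eq:int} forces $y_0(T-)=0$. In that case, a path of $yH$ that starts below $y_0$ meets $y_0$ before $T$. By \eqref{eq:lin}, $e^{-r(s-t)}\tilde u(s,yH_s)$ is a local $\Q$-martingale until $yH$ meets one of the curves. It is bounded above, so it is a submartingale. Stopping it at $T'$ and letting $T'\uparrow T$ gives both upper bounds in \eqref{eq:order}. In particular, $\Psi_y\le0$, and so $\Psi\ge0$.

Next, compare the representations \eqref{eq:FK} of $\Psi(t+\eta,y)$ and $\Psi(t,y)$, using the same Brownian path as a function of elapsed time. Stop both when the first problem reaches its curve $y_L$ or time $T$. Until then, the first integrand is no larger than the second, since $S$, $y_0$, and $y_L$ are non-increasing. The remaining value is $0$ in the first problem and non-negative in the second. Hence, $\Psi_t\le0$. Between the curves, \eqref{eq:PsiPDE} now gives $\delta y\tilde u_y\ge r\tilde u$. So $\tilde u$ increases strictly from its value $c/r$ at $y_0$, which completes the proof of \eqref{eq:order}.
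\end{proof}

\section{Properties of the Minimum Occupation Time and Optimal Investment Strategy}\label{sec:prop}

Throughout this section, $f=\one_{\{w<0\}}$, and $e(t)=G(t)/S(t)$ is the remaining life expectancy. We consider three questions.
\begin{enumerate}
\item At positive wealth, how does $\pi^*$ compare with the strategy for a constant hazard rate?
\item How does the individual invest when she is in debt?
\item How quickly does $M_L$ tend to $0$ as $L\to\infty$?
\end{enumerate}

\subsection{Comparison with a constant hazard rate}

For $\la\ge0$, let $\gamma_1>0>\gamma_2$ be the roots of $\delta\gamma^2+(\delta-r+\la)\gamma-r=0$, and set
\[
\pi^\la(w)=\frac{\mu-r}{\sigma^2}\,\gamma_1\Big(\frac cr-w\Big).
\]
For a constant hazard rate $\la>0$, \cite{BY} show that $\pi^\la$ is optimal at positive wealth. For $\la=0$, we have $\pi^0(w)=2(c-rw)/(\mu-r)$. This holding maximizes the ratio of drift to variance, which is the criterion of \cite{PS}.

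\begin{proposition}\label{prop:hazard}
Let $t<T$ and $0<w<w_*(t)$. If $e^{\la s}S(s)$ is non-increasing on $[t,\infty)$, then $\pi^*(t,w)\le\pi^\la(w)$. If it is non-decreasing there, then $\pi^*(t,w)\ge\pi^\la(w)$.
\end{proposition}

\begin{proof}
In the first case, $S(s+\eta)\le e^{-\la\eta}S(s)$ for $s\ge t$. Lemma \ref{lem:L1} with $t'\to\infty$ gives $u(t,e^{\la\eta}y)\le u(t+\eta,y)$. Hence, $u_t\ge\la u_z$ at time $t$ for $y<y_0(t)$, and \eqref{eq:lin} yields
\[
\delta u_{zz}+(\delta-r+\la)u_z-ru\le0 .
\]
This says that $e^{-\gamma_2z}(u_z-\gamma_1u)$ is non-increasing in $z$. Since $u$ is bounded, $u_z$ is bounded along some sequence $z\to-\infty$, so the limit of this expression at $-\infty$ is $0$. Therefore, $u_z\le\gamma_1u$, which is the claim. In the second case, all the inequalities are reversed.
\end{proof}

In particular, suppose that the hazard rate increases with age. An individual with positive wealth who inserts her current hazard rate into the constant-hazard formula then holds at least the optimal amount of the risky asset.

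\subsection{$\pi^*$ at negative wealth}

Proposition \ref{prop:hazard} with $\la=0$ shows that $\pi^*\le\pi^0$ at positive wealth, for every mortality law. In debt, the inequality is reversed.

\begin{proposition}\label{prop:debt}
For $t<T$ and $-L<w<0$, we have $\pi^*(t,w)\ge\pi^0(w)$. For almost every $t<T$,
\[
\pi^*(t,-L+)=\frac{2(c+rL)}{\mu-r},\qquad
\pi^*(t,0-)-\pi^*(t,0+)=\frac{2S(t)}{(\mu-r)y_0(t)}\ge\frac{2L}{(\mu-r)e(t)} .
\]
\end{proposition}

\begin{proof}
The first claim is \eqref{eq:lower}. For almost every $t$, \eqref{eq:h} reads
\[
\pi^*(t,w)=\frac{2}{\mu-r}\left(c-rw+\frac{S(t)\one_{\{w<0\}}-h(t,y)}{y}\right),\qquad y=-m_w(t,w).
\]
The function $h(t,\cdot)$ is continuous and equals $S(t)$ for $y\ge y_L(t)$, which gives both equalities. Finally, $Ly_0(t)\le G(t)$ by \eqref{eq:mass}.
\end{proof}

Thus, the position at the cutoff does not depend on mortality, and the jump at zero grows at least linearly in $L$.

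\subsection{Varying $L$}

\cite{BY} show that $M_L\to0$ for an exponential lifetime. The order of convergence is the same for every lifetime with finite mean.

\begin{proposition}\label{prop:L}
Let $t<T$ and $w<w_*(t)$. There is $k>0$ such that, for all large $L$,
\[
\frac kL\le M_L(t,w)\le e(t)\,\frac{c-rw}{c+rL}.
\]
\end{proposition}

\begin{proof}
The upper bound follows from convexity and the values at $-L$ and $c/r$.

For the lower bound, set $y=2y_0(t)$. For almost all $s\in(t,T)$ and $y'\in(y/2,y)$, we have $S(s)-h(s,y')\le\delta y'^2u_y(s,y')$. This follows from \eqref{eq:h} below $y_L(s)$, and both sides vanish above it. Integrating in $y'$ and using the monotonicity of $h$ gives $S(s)-h(s,y)\le2\delta Ky$. Hence,
\[
G(t)-Ky\le\Psi(t,y)=\int_t^T\big(S(s)-h(s,y)\big)\,ds\le\int_t^T\min\{S(s),2\delta Ky\}\,ds .
\]
The right-hand side tends to $0$ with $Ky$, so $Ky_0(t)\ge k(t)$ for some $k(t)>0$ independent of $L$. By convexity and the monotonicity of $y_0$,
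\begin{equation}\label{eq:lowL}
V(s,c/r+\eps)\ge\eps\,k(T')/K\qquad\text{for }s\le T'<T,\ 0<\eps<L .
\end{equation}
This settles the case $w<0$.

If $0\le w<w_*(t)$, choose $T'\in(t,T)$ and $\eps>0$ such that $x=c/r-w>(c/r+\eps)e^{-r(T'-t)}$. Let $X\ge0$ be the optimal process constructed in the proof of Theorem \ref{thm:dual}, and let $\rho$ be the time at which it reaches $c/r+\eps$. Up to $\rho$, $e^{-rs}X_s$ is a bounded non-negative $\Q$-martingale. Hence, $X$ cannot return from $0$, and
\[
x\le(c/r+\eps)\big(\Q(\rho\le T')+e^{-r(T'-t)}\big).
\]
So $\Q(\rho\le T')$ has a positive lower bound independent of $L$. By the Cauchy-Schwarz inequality, so does $\P(\rho\le T')$. Theorem \ref{thm:verf} gives $V(t,x)\ge\E[V(\rho,c/r+\eps)\one_{\{\rho\le T'\}}]$, and \eqref{eq:lowL} finishes the proof.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:strict}}

\emph{Step 1: the time derivative.} Work in the variable $z=\log y$, and write $q=\partial_zu_n\ge0$. Since $b_n'\le r$, equation \eqref{eq:z} gives
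\[
0\le\partial_tu_n\le-\delta q_z+rK+rq+e^{-z}g_n'(u_n)\,q .
\]
Multiply by $\zeta^2\partial_tu_n$, in which $\zeta\in C_c^\infty(\R)$, and integrate by parts in $z$:
\[
\int\zeta^2(\partial_tu_n)^2dz\le\int\Big[\tfrac\delta2\zeta^2\partial_t(q^2)+\big(2\delta\zeta\zeta'q+r\zeta^2(K+q)\big)\partial_tu_n+\zeta^2e^{-z}q\,\partial_tg_n(u_n)\Big]dz .
\]
By \eqref{eq:slope}, $q$ is bounded on the support of $\zeta$, uniformly in $n$ and $t$. Both $u_n$ and $g_n(u_n)$ are bounded and non-decreasing in $t$. So the time integral of the right-hand side is bounded independently of $n$, and $u_t$ is locally square integrable. It is non-negative, and by \eqref{eq:mass}, $\iint u_t\,dy\,dt=G(0)$. This proves the first assertion.

For the second, fix $\kappa>1$ and define
\[
E(t)=\{y>0:u(t,y)=u(t,\kappa y)<K\},\qquad\Gamma(t)=\int_{E(t)}ru(t,y)\,dy,
\]
with $u(T,\cdot)=K$ and $\Gamma(T)=0$, also when $T=\infty$. Since $\kappa$ is arbitrary, it suffices to show that $\Gamma=0$. We compare $\Gamma$ with
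\[
F_\eta(t)=\frac1\eta\int_0^\infty\big(u(t+\eta,y)-u(t,\kappa y)\big)^+dy .
\]

\emph{Step 2: $\Gamma$ is upper semicontinuous on $[0,T]$.} Let $t_j\to t$ and $y>0$. Then $u(t_j,y)\to u(t,y)$; for $t=T$ this follows from \eqref{eq:mass}. If $u(t,y)=K$, then \eqref{eq:steep} shows that $y\notin E(t_j)$ for large $j$. If $u(t,y)<K$ and $y\in E(t_j)$ for infinitely many $j$, then $y\in E(t)$. All these sets lie in $(0,\bar y)$, so Fatou's lemma gives $\limsup\Gamma(t_j)\le\Gamma(t)$.

\emph{Step 3: $\liminf_{\eta\downarrow0}F_\eta(t)\ge\Gamma(t)$ for every $t<T$.} The set $E(t)$ is a countable union of intervals, and $u(t,\cdot)$ is locally constant on its interior. Let $0\le\zeta\le1$ be smooth, with compact support in that interior. Near $\{t\}\times\operatorname{supp}\zeta$, we have $b_n(u_n)=ru_n$ for large $n$. Test \eqref{eq:CL} against $\zeta$, drop the non-negative term $S_n\partial_yg_n(u_n)$, and let $n\to\infty$. For small $\eta$, this gives
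\begin{align*}
F_\eta(t)&\ge\frac1\eta\int\zeta(y)\big(u(t+\eta,y)-u(t,y)\big)\,dy\\
&\ge-\frac1\eta\int_t^{t+\eta}\!\!\int u(s,y)\big(ry\zeta'+\delta(y^2\zeta')'\big)\,dy\,ds .
\end{align*}
Because $u(t,\cdot)$ is locally constant near the support of $\zeta$, the last expression tends to $\int r\zeta\,u(t,y)\,dy$ as $\eta\downarrow0$. Now let $\zeta$ increase to the indicator of the interior of $E(t)$.

\emph{Step 4: $\limsup_{\eta\downarrow0}\int_IF_\eta\,dt\le\int_I\Gamma\,dt$ for compact intervals $I\subset[0,T)$.} Since $u(t,\kappa y)\ge u(t,y)$,
\[
F_\eta(t)\le\int\one_{\{u(t+\eta,y)>u(t,\kappa y)\}}\,\frac{u(t+\eta,y)-u(t,y)}{\eta}\,dy .
\]
By Step 1, the difference quotients converge to $u_t$ in $L^1(dt\,dy)$. The indicator vanishes for small $\eta$ unless $u(t,y)=u(t,\kappa y)$. Hence,
\[
\limsup_{\eta\downarrow0}\int_IF_\eta\,dt\le\int_I\int\one_{\{u(t,y)=u(t,\kappa y)\}}\,u_t\,dy\,dt .
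\]
The gradient of a Sobolev function vanishes almost everywhere on each level set, so $u_t=0$ almost everywhere on $\{u\in\D\}$. Next, for almost every $t$, $U_t(t,\cdot)$ is an indefinite integral of $u_t(t,\cdot)$, and \eqref{eq:U} holds for almost all $y$ with $u(t,y)\notin\D$. For such $t$, consider an interval on which $u(t,\cdot)$ equals a constant $x\notin\D$. There, \eqref{eq:U} reads $U_t=rxy+S(t)g(x)$, so $u_t=rx$. Since $K\in\D$, the double integral is at most $\int_I\Gamma\,dt$.

\emph{Step 5: conclusion.} Call $s\in(0,T)$ a \emph{large atom} if $S(s)\le S(s-)/\kappa$. Each compact subset of $[0,T)$ contains only finitely many. Given $t_0<T$, let $t_1$ be the first large atom after $t_0$, or $T$ if there is none. Let $I\subset(t_0,t_1)$ be a compact interval.

For all small $\eta$, we have $S(s+\eta)\ge S(s)/\kappa$ on $[t_0,\max I]$. Otherwise, a limit point of violations would be either a large atom in $(t_0,t_1)$ or a failure of right-continuity at $t_0$. Lemma \ref{lem:L1}, with $u^1(t,y)=u(t+\eta,y)$ and $u^2(t,y)=u(t,\kappa y)$, therefore gives $F_\eta(t_0)\le F_\eta(t)$ for all $t\in I$. By Steps 3 and 4,
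\[
\Gamma(t_0)\le\frac1{|I|}\int_I\Gamma(t)\,dt .
\]
Moving $I$ towards $t_1$ and using Step 2, we obtain $\Gamma(t_0)\le\Gamma(t_1)$. Repeating the argument produces a sequence $t_j$ that reaches or tends to $T$, along which $\Gamma$ does not decrease. By Step 2 again, $\Gamma(t_0)\le\Gamma(T)=0$. \hfill$\square$

\end{document}
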